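\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Certifying the within-task hazard of an AI agent:\\ how many repeated runs rule out\\ every alternative to a frailty model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

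\begin{abstract}
Repeated runs identify an agent's within-task hazard if tasks are assumed to differ only by a multiplier on that hazard. We show that this assumption can itself be verified, and find exactly how many runs it takes. Each task may have any survival curve; runs are independent given the task, and failure times are recorded in continuous time. If the joint law of three runs is that of a frailty model with an unbounded cumulative baseline hazard, then almost every task obeys the model. If the cumulative baseline is bounded, as for a constant hazard on tasks of finite length, four runs suffice. Both numbers are exact for every positive, non-constant frailty. The three-run theorem also shows that an infinite exchangeable sequence is a scale mixture of independent normals as soon as three of its coordinates are spherically symmetric. More generally, a model of heterogeneity that is identifiable from $k$ runs is certified against all alternatives by $2k+2$ runs, and this is sharp for $k$-factor frailty models. The fourth run matters statistically: with unlimited follow-up, detecting a mean squared departure $v$ from constant hazards takes $\exp(v^{-\Theta(1)})$ tasks at three runs each and $\Theta(v^{-2})$ tasks at four. By contrast, no finite number of runs can certify, in general, that hazards decline.
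\end{abstract}

\section{Introduction}\label{sec:intro}

An AI agent completes long tasks less often than short ones \citep{kwa2025}. \citet{ord2025} proposed the simplest explanation: the agent fails at a constant rate while it works, and so has a half-life. Whether the rate is in fact constant, falling or rising is hard to read from pooled data, because differences between tasks imitate a falling hazard \citep{proschan1963}. \citet{zhao2026} makes this precise for time-horizon curves and shows that repeated runs resolve the ambiguity inside a frailty model, where all tasks share one hazard shape and differ by a random multiplier.

That leaves the model. Tasks can differ in where they are hard as well as in how hard they are, and opposite departures from a common shape can cancel. A good fit would then support a conclusion that is false for every task. We ask whether some finite number of runs excludes this, so that a frailty model which fits must be true. Such a number exists, and it is three or four.

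\paragraph{Contributions.} Throughout, runs are independent given the task, and the competing explanations range over all distributions of survival curves.
\begin{enumerate}
\item \emph{Three runs certify a frailty model with an unbounded cumulative baseline} (Section~\ref{sec:three}). In particular, with unlimited follow-up, almost every task has a constant hazard if and only if $\Pr(T_1>s,T_2>t,T_3>u)$ depends only on $s+t+u$. Nothing is assumed about the frailty distribution. The same argument applies to pass/fail runs of one instance at varying lengths, and to spherically symmetric sequences.
\item \emph{With a bounded cumulative baseline the number is four} (Sections~\ref{sec:setup} and~\ref{sec:four}). In both cases, if the frailty has a continuous distribution, one run fewer leaves room for a population with identical data in which no task obeys the model. A model identifiable from $k$ runs is certified by $2k+2$ runs, which is best possible for $k$-factor frailty models.
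\item \emph{The fourth run reduces the number of tasks from exponential to polynomial} (Section~\ref{sec:cost}). With unlimited follow-up, a mean squared departure $v$ from constant hazards takes between $\exp(v^{-1/4}/C)$ and $\exp(Cv^{-7})$ tasks to detect with three runs. With four it takes order $v^{-2}$, and no larger fixed number of runs improves that order.
\item \emph{Monotone hazards are not certifiable} (Section~\ref{sec:never}). For tasks with finitely many steps, the certifiable hypotheses are exactly those given by polynomial equations.
\end{enumerate}

\paragraph{Related work.} Multiple spells identify the components of a proportional-hazards model \citep{oakes1989,honore1993}, and \citet{zhao2026} gives versions for pass/fail runs. These results compare members of the model with one another. Identification from three measurements, as in \citet{hu2008}, likewise restricts every candidate, through injectivity conditions. Here the competitor is unrestricted. \citet{liu2026} studies unrestricted heterogeneity with a single spell and shows how little is then identified.

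Two lines of work are closest. The first characterises mixtures by symmetries of an infinite exchangeable sequence \citep{freedman1963,diaconis1987}. The proof of \citet{kingman1972} for normal scale mixtures expands the mean square of a functional equation and uses four coordinates. Its analogue for exponentials, equation \eqref{eq:square} below, shows that four runs certify a constant hazard, so we claim no novelty for that fact. With three runs this square is not observable, and we know of no earlier proof that three suffice.

The second line concerns grouped samples. \citet{vandermeulen2019} show that four observations per group determine a finite mixture with linearly independent components among all finite mixtures. They obtain lower bounds from components that lie on a line, a device we reuse. Theorem~\ref{thm:general} extends their four-observation result to arbitrary mixing distributions, by an argument akin to the flat extensions of \citet{curto1996}.

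\section{Setup, and what too few runs cannot certify}\label{sec:setup}

Fix an agent and a follow-up length $c\in(0,\infty]$. A run yields the time $T\in(0,c)$ of its first error, or $T=\infty$ if none is seen. We identify a task with the law $P$ of $T$. We write $P(t)=\Pr(T>t)$, $0\le t<c$, for its survival curve, and $\ip Pw=\int w\,dP$. The curve describes the task as posed, so the prefix assumption of \citet{zhao2026}, which relates tasks of different lengths, is not needed to interpret it. A \emph{population} $\Pi$ is any probability distribution of $P$.

\begin{assumption}[conditionally independent runs]\label{ass:ind}
Tasks are drawn independently from $\Pi$. Given a task $P$, its runs are independent with law $P$.
\end{assumption}

With $n$ runs of each of arbitrarily many tasks, one learns the \emph{$n$-run law} $\E P^{\otimes n}$, or equivalently
\[
G(t_1,\dots,t_n)=\E\{P(t_1)\cdots P(t_n)\}.
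\]

\begin{definition}
Two populations are \emph{$n$-twins} if they have the same $n$-run law. A population is \emph{determined by $n$ runs} if it is its only $n$-twin. A measurable set $\cF$ of tasks is \emph{certified by $n$ runs} if every $n$-twin of a population concentrated on $\cF$ is concentrated on $\cF$.
\end{definition}

If every population on $\cF$ is determined by $n$ runs, then $\cF$ is certified by $n$ runs. The definitions apply unchanged when a run has its outcome in any standard Borel space.

\begin{definition}[Frailty population]
A \emph{baseline} is a continuous, strictly increasing function $H$ on $[0,c)$ with $H(0)=0$. A \emph{frailty population} with baseline $H$ is the law of $P(t)=\exp\{-ZH(t)\}$ for a random $Z\in[0,\infty)$. Constant hazards are the case $H(t)=t$.
\end{definition}

The baseline is unbounded exactly when every run of a task with $Z>0$ is followed until it fails. Table~\ref{tab:summary} lists the designs we consider. The first is ordinary horizon data.

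\begin{table}[ht]
\centering\small
\caption{Whether a design certifies constant hazards when tasks may differ arbitrarily.}\label{tab:summary}
\begin{tabularx}{\linewidth}{@{}XXl@{}}
\toprule
Data on each task & Certifies? & Result\\
\midrule
Any number of pass/fail runs at one length & No & Proposition~\ref{prop:horizon}\\
Two failure times & No & Proposition~\ref{prop:twins}\\
Three failure times, finite follow-up & No & Proposition~\ref{prop:twins}\\
Three failure times, unlimited follow-up & Yes, at exponential cost in tasks & Theorems~\ref{thm:frailty}, \ref{thm:cost}\\
Four failure times & Yes, at polynomial cost in tasks & Theorems~\ref{thm:general}, \ref{thm:cost}\\
\bottomrule
\end{tabularx}
\end{table}

\begin{proposition}[One length per task]\label{prop:horizon}
There are a constant-hazard population and a population in which no task has a constant hazard, such that $P(t)$ has the same distribution in both for each $t$.
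\end{proposition}

\begin{proof}
Let $U$ be uniform on $[0,2\pi]$. Take the cumulative hazards $t\exp(\frac12\sin U)$ and $t\exp\{\frac12\sin(U+\log t)\}$. Both increase in $t$, and they have the same law at each $t$.
\end{proof}

Failure times carry more information, but departures can still cancel. For $0<z<z'$ put
\begin{equation}\label{eq:line}
P_x=xe^{-zH}+(1-x)e^{-z'H}.
\end{equation}
Differentiating in $H$ shows that $P_x$ is a survival curve for $0\le x\le z'/(z'-z)$, an interval that extends beyond $1$. If $H$ is bounded, it is also a survival curve for negative $x$ close enough to $0$. It has the form $e^{-ZH}$ only for $x\in\{0,1\}$. When $H(t)=t$,
\begin{equation}\label{eq:cov}
P_x(s+t)-P_x(s)P_x(t)=x(1-x)(e^{-zs}-e^{-z's})(e^{-zt}-e^{-z't}),
\end{equation}
and $P_xP_x''-(P_x')^2=x(1-x)(z'-z)^2e^{-(z+z')t}$. So the hazard of $P_x$ strictly decreases for $x\in(0,1)$ and strictly increases for $x\notin[0,1]$.

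\begin{proposition}[Too few runs]\label{prop:twins}
Consider a frailty population with $Z>0$, and let $Z'$ be an independent copy of $Z$. It has a $2$-twin in which a fraction $\Pr(Z\ne Z')$ of the tasks are not of the form $e^{-zH}$. If $H$ is bounded, it has a $3$-twin with this property.
\end{proposition}

\begin{proof}
Generate a task by drawing $Z$ and $Z'$ and keeping one of them at random. Given $\{Z,Z'\}=\{z,z'\}$ with $z<z'$, the task is $P_X$ with $X$ uniform on $\{0,1\}$. Since $P_x^{\otimes n}$ is a polynomial of degree $n$ in $x$, we may replace $X$ by any admissible variable with the same first $n$ moments.

For $n=2$, take the variable with mean $\frac12$ and values $\frac12-\frac1{4y}$ and $\frac12+y$, where $y$ is slightly larger than $\frac12$. Its variance is $\frac14$. For $n=3$ and bounded $H$, take the four equally likely values
\begin{equation}\label{eq:fourpoints}
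\tfrac12\pm\sqrt{\tfrac14\pm\varepsilon}
\end{equation}
with $\varepsilon>0$ small. The central moments are $0,\frac14,0$, as required. Neither variable takes the value $0$ or $1$, and $y,\varepsilon$ can be chosen measurably in $(z,z')$.
\end{proof}

Thus two runs can fit a half-life model perfectly although every task has a strictly rising or a strictly falling hazard.

\section{Three runs suffice when the baseline is unbounded}\label{sec:three}

The twin in \eqref{eq:fourpoints} gives some tasks a negative weight on the slower exponential. If follow-up continued, their survival probabilities would become negative. The next theorem shows that this obstruction cannot be avoided by any construction.

Two runs let us transfer any square-integrable function of the frailty, such as the indicator that a task is hard, to a random variable on the competing population. The transferred variable need not be an indicator, or even non-negative. The third run shows that wherever it is non-zero, long survival is very unlikely. This forces the transferred indicators of hard and easy tasks to have disjoint supports, and the frailty can then be rebuilt.

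\begin{theorem}[Three-run criterion]\label{thm:three}
Let $(P_r)_{r\in I}$, with $I\subseteq[0,1]$ Borel, be a measurable family of distributions on a standard Borel space. Suppose there are bounded measurable functions $w_0,w_1,\ldots\ge0$ and a function $a>0$ on $I$ such that
\[
\ip{P_r}{w_j}=a(r)\,r^j\qquad(r\in I,\ j=0,1,\dots;\ 0^0=1).
\]
Then every population concentrated on this family is determined by three runs.
\end{theorem}

\begin{proof}
Let the population be the law of $P_r$ with $r\sim\mu$, and let $\Pi$ be a $3$-twin. Expectations refer to $P\sim\Pi$.

\emph{Step 1: two runs give an isometry.} For bounded measurable $w$, let $J$ send the function $r\mapsto\ip{P_r}w$ to the random variable $\ip Pw$. The two-run laws agree, so $J$ preserves $L^2$ inner products. In particular it is well defined, and $J1=1$.

The bounded functions $a(r)r^j$ span a dense subspace of $L^2(\mu)$. Indeed, if $f$ is orthogonal to all of them, the signed measure $fa\,d\mu$ on $[0,1]$ has vanishing moments, so $f=0$. Hence $J$ extends to a linear isometry $L^2(\mu)\to L^2(\Pi)$.

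Put $Y_j=J(ar^j)=\ip P{w_j}\ge0$. The three-run laws agree, so
\begin{equation}\label{eq:third}
\E\{Y_j\,(Jh)^2\}=\int a(r)r^jh(r)^2\,d\mu(r)
\end{equation}
for $h(r)=\ip{P_r}w$. Since $Y_j$ and $ar^j$ are bounded, \eqref{eq:third} extends to every $h\in L^2(\mu)$.

\emph{Step 2: the third run separates supports.} Let $b\in(0,1)$ with $\mu\{b\}=0$, and put $F_b=J\one_{[0,b]}$. For integers $i\ge0$ and $M\ge1$ consider the cut-off of \citet{phragmen1904},
\[
g_M(r)=a(r)r^i\bigl[1-\exp\{-(r/b)^M\}\bigr]=\sum_{m\ge1}\frac{(-1)^{m-1}}{m!\,b^{mM}}\,a(r)r^{i+mM}.
\]
The series converges in $L^2(\mu)$. Because the $Y_j$ are non-negative,
\[
|Jg_M|\le\sum_{m\ge1}\frac{Y_{i+mM}}{m!\,b^{mM}}\quad\text{almost surely}.
\]
Multiply by $F_b^2$ and apply \eqref{eq:third} term by term:
\[
\E\{|Jg_M|\,F_b^2\}\le\int_{[0,b)}a(r)r^i\bigl[\exp\{(r/b)^M\}-1\bigr]\,d\mu(r).
\]
As $M\to\infty$, the right side tends to $0$ and $g_M\to ar^i\one_{(b,1]}$ in $L^2(\mu)$, both by dominated convergence. Fatou's lemma, along a subsequence on which $Jg_M$ converges almost surely, gives
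\[
J(ar^i\one_{(b,1]})=0\quad\text{almost surely on }\{F_b\ne0\}.
\]
By Step 1, $\one_{(b,1]}$ is an $L^2(\mu)$ limit of linear combinations of the functions $ar^i\one_{(b,1]}$. So $J\one_{(b,1]}=1-F_b$ also vanishes on $\{F_b\ne0\}$. Thus $F_b\in\{0,1\}$ almost surely.

\emph{Step 3: rebuilding the parameter.} Let $b$ range over a countable dense set of non-atoms in $(0,1)$. For $b<b'$ the isometry gives $\E\{F_b(1-F_{b'})\}=0$, so $F_b\le F_{b'}$. It also gives $\E F_b=\mu[0,b]$. Put $R=\inf\{b:F_b=1\}$, with $R=1$ if the set is empty. Then $\one\{R<b\}\le F_b\le\one\{R\le b\}$. It follows that $R\sim\mu$ and that $F_b=\one\{R\le b\}$ almost surely.

The isometries $J$ and $f\mapsto f(R)$ agree on $1$ and on the functions $\one_{[0,b]}$, hence everywhere. So $\ip Pw=\ip{P_R}w$ almost surely for each bounded $w$. A countable determining class of functions $w$ gives $P=P_R$ almost surely.
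\end{proof}

To state the consequence in terms of observables alone, we use a classical fact \citep[Section~4.4]{berg1984}:
\begin{itemize}
\item[(L)] If $\varphi:[0,\infty)\to\R$ is bounded, $\varphi(0+)=\varphi(0)=1$, and the kernel $\varphi(s+t)$ is positive semidefinite, then $\varphi(t)=\E e^{-Zt}$ for a random variable $Z\in[0,\infty)$.
\end{itemize}

\begin{theorem}[Three runs certify the frailty model]\label{thm:frailty}
Let $H$ be an unbounded baseline and $\Pi$ any population. The following are equivalent:
\begin{enumerate}
\item $G(t_1,t_2,t_3)$ is a function of $H(t_1)+H(t_2)+H(t_3)$;
\item $\Pi$ is a frailty population with baseline $H$.
\end{enumerate}
When they hold, $\Pi$ is determined by three runs.
\end{theorem}

\begin{proof}
Clearly (2) implies (1). For the converse, change time so that $c=\infty$ and $H(t)=t$, and write $G=\varphi(t_1+t_2+t_3)$. Then $\varphi(s+t)=\E\{P(s)P(t)\}$ and $\varphi(0+)=1$. By (L), $\Pi$ is a $3$-twin of a constant-hazard population. Apply Theorem~\ref{thm:three} to the latter, with $r=e^{-Z}$, $a=1$ and $w_j=\one\{T>j\}$.
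\end{proof}

In copula terms: if an infinite exchangeable sequence of uniform variables $U_j$ has a trivariate Archimedean copula with a strict generator $\psi$, then it follows the frailty construction of \citet{marshall1988} and is Archimedean in every dimension. To see this, use de Finetti's theorem and take $T_j=1-U_j$, $c=1$ and $H(t)=\psi^{-1}(1-t)$.

Failure times are not essential if one instance can be posed at several lengths. Let $D(j)$ be the probability that a run of its $j$-step version succeeds, with $D(0)=1$. This is the diagonal of \citet{zhao2026}, and it need not be monotone.

\begin{corollary}[Pass/fail runs]\label{cor:passfail}
Suppose that $\E\{D(i)D(j)D(l)\}=\E R^{i+j+l}$ for all integers $i,j,l\ge0$ and some random $R\in[0,1]$. Then almost surely $D(j)=D(1)^j$ for every $j$.
\end{corollary}

\begin{proof}
Let a run draw length $j\ge1$ with probability $2^{-j}$ and report its length and whether it succeeded. The stated moments determine the three-run law. Apply Theorem~\ref{thm:three} with $w_0=1$ and $w_j=2^j\one\{\text{length }j,\text{ success}\}$.
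\end{proof}

The criterion also gives the least dimension in the theorem of \citet{freedman1963} and \citet{kingman1972}.

\begin{corollary}[Spherical symmetry]\label{cor:sphere}
Let $X_1,X_2,\dots$ be an infinite exchangeable sequence of real random variables. If the law of $(X_1,X_2,X_3)$ is rotation invariant, then the $X_j$ are conditionally independent $N(0,\sigma^2)$ for a random $\sigma\ge0$. Rotation invariance of $(X_1,X_2)$ is not sufficient.
\end{corollary}

\begin{proof}
By de Finetti's theorem the sequence is conditionally i.i.d., with a random characteristic function $\chi$. By assumption $\E\prod_{j\le3}\chi(t_j)=\varphi(\sum_jt_j^2)$ for a continuous $\varphi$. Since $\varphi(s^2+t^2)=\E\{\chi(s)\overline{\chi(t)}\}$, (L) shows that the three-run law is that of a normal scale mixture. Put $r=e^{-1/(2\sigma^2)}$ and $w_j(x)=|x|\one\{j<x^2\le j+1\}$. For $\sigma>0$,
\[
\ip{N(0,\sigma^2)}{w_j}=(2\pi\sigma^2)^{-1/2}\int_j^{j+1}r^y\,dy=a(r)r^j .
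\]
Adding $\one\{x=0\}$ to $w_0$ covers $\sigma=0$, with $r=0$ and $a(0)=1$. Theorem~\ref{thm:three} applies.

For the last claim, $xN(0,2)+(1-x)N(0,1)$ is a probability distribution for $x$ from $0$ to slightly beyond $1$. So the two-run construction of Proposition~\ref{prop:twins} applies.
\end{proof}

\section{Bounded baselines, and richer heterogeneity}\label{sec:four}

\subsection{What identifiability implies}

Call $\cF$ \emph{identifiable from $k$ runs} if no two distinct populations concentrated on $\cF$ are $k$-twins. This is the usual notion, and it says nothing about populations outside the model. With $k+2$ further runs those are excluded as well.

\begin{theorem}[From identification to certification]\label{thm:general}
If $\cF$ is identifiable from $k$ runs, then every population concentrated on $\cF$ is determined by $2k+2$ runs.
\end{theorem}

\begin{proof}
Let $\cQ_j$ be the space of functions $P\mapsto\ip{P^{\otimes j}}w$ with $w$ bounded and measurable. These spaces increase with $j$, contain the constants, and satisfy $\cQ_i\cQ_j\subseteq\cQ_{i+j}$. Let $\Pi_0$ be concentrated on $\cF$, and let $\Pi$ be a $(2k+2)$-twin.

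First, $\cQ_k$ is dense in $L^2(\Pi_0)$. Otherwise some $f\ne0$ is orthogonal to it. The measures $f_+\Pi_0$ and $f_-\Pi_0$ then have equal mass, and after normalisation they are distinct $k$-twins on $\cF$.

So the identity on $\cQ_k$ extends to an isometry $J:L^2(\Pi_0)\to L^2(\Pi)$. It is also the identity on $\cQ_{k+1}$. Indeed, let $q\in\cQ_{k+1}$ and choose $q_m\in\cQ_k$ with $q_m\to q$ in $L^2(\Pi_0)$. Since $(q-q_m)^2\in\cQ_{2k+2}$, also $q_m\to q$ in $L^2(\Pi)$.

Hence $J(\ell f)=\ell\,Jf$ for $\ell\in\cQ_1$ and $f\in\cQ_k$. As $\ell$ is bounded, this extends to all $f\in L^2(\Pi_0)$. By induction, $J(\ell_1\cdots\ell_m)=\ell_1\cdots\ell_m$ for all $\ell_1,\dots,\ell_m\in\cQ_1$. Because $J1=1$, the isometry preserves means. So the bounded variables $\ip Pw$ have the same joint moments under $\Pi$ and $\Pi_0$, and $\Pi=\Pi_0$.
\end{proof}

\begin{corollary}[The exact number of runs]\label{cor:exact}
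Every frailty population is determined by four runs. If $Z$ is positive and not constant, the least number of runs that determines it is three when $H$ is unbounded and four when $H$ is bounded.
\end{corollary}

\begin{proof}
For fixed $H$, one run gives the Laplace transform of $Z$ on an interval, and this determines its law. Apply Theorem~\ref{thm:general} with $k=1$, Theorem~\ref{thm:frailty} and Proposition~\ref{prop:twins}.
\end{proof}

The analyst need not know $H$. If the four-run law agrees with that of a frailty population for some baseline, that population is the true one.

Tasks can have different hazard shapes in a \emph{$k$-factor model},
\[
P(t)=\exp\Bigl\{-\sum_{j=1}^kZ_jH_j(t)\Bigr\},\qquad Z\in[0,\infty)^k,
\]
where the $H_j$ are linearly independent baselines, continuously differentiable on $(0,c)$. For lower bounds we use the following fact.
\begin{itemize}
\item[(D)] Let $x_0<\dots<x_{n+1}$, and give $x_i$ a weight proportional to $\prod_{j\ne i}|x_i-x_j|^{-1}$. The resulting distributions on the even-indexed and on the odd-indexed points have the same first $n$ moments.
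\end{itemize}
This holds because a divided difference of order $n+1$ has alternating coefficients and annihilates polynomials of degree at most $n$.

\begin{corollary}[Several factors]\label{cor:factors}
Every population in a $k$-factor model is determined by $2k+2$ runs. For every $k$ and every $c<\infty$, some population in some $k$-factor model has a $(2k+1)$-twin with no task in that model.
\end{corollary}

\begin{proof}
Write $\mathbf H=(H_1,\dots,H_k)$. Then $G(t_1,\dots,t_k)$ is the Laplace transform of $Z$ at $\sum_i\mathbf H(t_i)$. By linear independence the vectors $\mathbf H'(t)$ span $\R^k$. By the inverse function theorem, these sums therefore cover an open set, and so determine the law of $Z$. Theorem~\ref{thm:general} applies.

For the second claim take $H_j(t)=\log(1+jt)$ and $P_x(t)=(1+xt)\exp\{-2\sum_jH_j(t)\}$. This is a survival curve for $-1/c<x\le k+1$, since its hazard is at least $2k/(1+kt)-x/(1+xt)\ge0$. Comparing the poles of the hazards shows that it lies in the model exactly when $x\in\{0,1,\dots,k\}$. Apply (D) to the $2k+3$ points $x_0<0<\frac12<1<\dots<k<k+\frac12$, with $x_0\in(-1/c,0)$.
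\end{proof}

\subsection{What no number of runs can certify}\label{sec:never}

A particular population with declining hazards may be determined by a few runs, for instance a frailty population with a concave baseline. The bare hypothesis that hazards decline is different.

\begin{proposition}[Monotone hazards]\label{prop:monotone}
For every $c\le\infty$, $n\ge1$ and $\varepsilon>0$, there is a population in which every hazard strictly decreases, with an $n$-twin in which a fraction at least $1-\varepsilon$ of the hazards strictly increase. The same holds with the directions reversed.
\end{proposition}

\begin{proof}
Use \eqref{eq:line} with $H(t)=t$, $z=1$ and $z'=2$, so that $x\in[0,2]$ is admissible. Apply (D) to $n$ fixed points of $(0,\frac12)$ together with $1-y$ and $1+y$. As $y\downarrow0$, the unnormalised weights of the last two points diverge and the others stay bounded. One distribution is supported in $(0,1)$, and the other puts mass tending to one on $1+y$. Reflect the points about $1$ to reverse the directions.
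\end{proof}

For tasks with finitely many steps there is a complete description. A task is then a point of a finite-dimensional simplex.

\begin{proposition}[Certifiable hypotheses]\label{prop:algebraic}
If runs have finitely many possible outcomes, a non-empty Borel set $\cF$ is certified by some finite number of runs if and only if it is the common zero set in the simplex of finitely many polynomials.
\end{proposition}

\begin{proof}
If the polynomials have degree at most $k$, the $2k$-run law determines the mean of the sum of their squares, so $2k$ runs certify $\cF$.

Conversely, suppose $n$ runs certify $\cF$. Choose $P_1,\dots,P_m\in\cF$ whose $n$th tensor powers span the linear span $W$ of $\{P^{\otimes n}:P\in\cF\}$. Let $P$ be any task with $P^{\otimes n}=\sum_i\gamma_iP_i^{\otimes n}$. Then $\sum_i\gamma_i=1$. For small $\varepsilon>0$, the population $\varepsilon\delta_P+\sum_i(m^{-1}-\varepsilon\gamma_i)\delta_{P_i}$ is an $n$-twin of $m^{-1}\sum_i\delta_{P_i}$. So $P\in\cF$. Hence $\cF=\{P:P^{\otimes n}\in W\}$, which is defined by polynomial equations.
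\end{proof}

\section{How many tasks certification takes}\label{sec:cost}

So far the $n$-run law has been known exactly. Now let $c=\infty$, and measure the departure from constant hazards by
\[
\rho(\Pi)=\inf_Z\ \sup_{t\ge0}\ \E\{P(t)-e^{-Zt}\}^2 ,
\]
where the infimum is over measurable assignments of a rate $Z\in[0,\infty)$ to each task. Let $N_n(v)$ be the least number of tasks, each run $n$ times, with which some test distinguishes all constant-hazard populations from all populations with $\rho\ge v$, with both error probabilities at most $\frac14$. From here on, $C$ denotes positive absolute constants.

\begin{theorem}[Two, three and four runs]\label{thm:cost}
There is $v_0>0$ such that for $0<v\le v_0$:
\begin{enumerate}
\item $N_1(v)=N_2(v)=\infty$;
\item $\exp(v^{-1/4}/C)\le N_3(v)\le\exp(Cv^{-7})$;
\item $v^{-2}/(Cn^2)\le N_n(v)\le Cv^{-2}$ for every $n\ge4$.
\end{enumerate}
\end{theorem}

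The proof uses two stability results, proved in Appendix~\ref{app:proofs}. The first replaces distance from the model by failure of the lack-of-memory equation. The second is a quantitative form of Theorem~\ref{thm:frailty}.

\begin{lemma}\label{lem:distance}
Let $V(\Pi)=\sup_{s,t\ge0}\E\{P(s+t)-P(s)P(t)\}^2$. Then $V/9\le\rho\le CV$.
\end{lemma}

\begin{proposition}[Stability with three runs]\label{prop:stable}
Let $L\ge2$. Suppose that for some random $Z\in[0,\infty)$,
\[
\bigl|G(t_1,t_2,t_3)-\E e^{-Z(t_1+t_2+t_3)}\bigr|\le e^{-L}\qquad\text{for all }t_1,t_2,t_3\in[0,L].
\]
Then $\E|P(s+t)-P(s)P(t)|\le CL^{-1/7}$ for all $s,t\in(0,1]$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:cost}]
Part 1 follows from Proposition~\ref{prop:twins}, since the twin has $V>0$ by \eqref{eq:cov}.

\emph{Upper bounds.} Let $\widehat G$ be the empirical joint survival function of at most four runs, over $N$ tasks. By the multivariate inequality of \citet{kiefer1961},
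\begin{equation}\label{eq:kiefer}
\Pr\bigl(\sqrt N\sup|\widehat G-G|>y\bigr)\le Ce^{-y^2}\qquad(y>0).
\end{equation}
With four runs,
\begin{equation}\label{eq:square}
\E\{P(u)-P(s)P(t)\}^2=G(u,u)-2G(u,s,t)+G(s,s,t,t).
\end{equation}
So the plug-in estimate of $V$ has error at most $4\sup|\widehat G-G|$. By Lemma~\ref{lem:distance}, $Cv^{-2}$ tasks suffice.

With three runs, suppose $\rho\ge v$. Since $|P(s+t)-P(s)P(t)|\le1$, Lemma~\ref{lem:distance} gives $s,t>0$ with $\E|P(s+t)-P(s)P(t)|\ge v/C$. Rescale time so that $s,t\le1$, and take $L$ to be a large multiple of $v^{-7}$. By Proposition~\ref{prop:stable}, $G$ is at uniform distance more than $e^{-L}$ from the three-run survival function of every constant-hazard population. Reject when the distance of $\widehat G$ from that set exceeds $e^{-L}/2$. By \eqref{eq:kiefer}, $Ce^{2L}$ tasks suffice.

\emph{Lower bound for three runs.} Let $L\ge2$, and use \eqref{eq:line} with $H(t)=t$, $z=1$ and $z'=1+1/L$. Under the null, $x$ is uniform on $\{0,1\}$. Under the alternative, $x$ takes the values \eqref{eq:fourpoints} with $\varepsilon=\frac18$, and the curve is $P_x$ on $[0,L]$, continued with hazard $1$ afterwards.

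These curves are admissible. The values of $x$ lie in $[-\frac18,\frac98]$, and for $x<0$ and $t\le L$ both $P_x(t)$ and $-P_x'(t)$ are at least $e^{-t}\{x+(1-x)/e\}>0$. Since $|x(1-x)|=\frac18$, equation \eqref{eq:cov} at $s=t=1$ gives $\rho\ge L^{-4}/C$.

The two three-run laws coincide on $(0,L]^3$, whose complement has probability at most $3e^{-L}$. So the laws of $N$ tasks are within total variation distance $3Ne^{-L}$, whereas a test requires at least $\frac12$. Take $L=v^{-1/4}/C$.

\emph{Lower bound for $n$ runs.} Use \eqref{eq:line} with $z=1$ and $z'=2$. Under the null $x=1$. Under the alternative $x=1-\xi\varepsilon$, where $\xi$ is a fair sign and $\varepsilon\le\frac12$. By \eqref{eq:cov}, $\rho\ge\varepsilon^2/C$.

Given $\xi$, the likelihood ratio of one run is $1+\xi\varepsilon(2e^{-T}-1)$, and $2e^{-T}-1$ is uniform on $(-1,1)$ under the null. With $\xi'$ an independent copy of $\xi$, the $\chi^2$ divergence for $N$ tasks satisfies
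\[
1+\chi^2=\bigl\{\E(1+\xi\xi'\varepsilon^2/3)^n\bigr\}^N\le\cosh(n\varepsilon^2/3)^N\le\exp(Nn^2\varepsilon^4/18).
\]
A test requires $\chi^2\ge1$. Take $\varepsilon^2=Cv$.
\end{proof}

\begin{remark}[Fitted baselines and finite follow-up]\label{rem:fitted}
For any $c$ and any baseline $H$, let $V_H$ be the supremum of \eqref{eq:square} over triples with $H(u)=H(s)+H(t)$. Its plug-in estimate has error at most $4\sup|\widehat G-G|$, for all $H$ at once. So \eqref{eq:kiefer} gives an upper confidence bound for $V_H$, with a margin of order $N^{-1/2}$, that remains valid when $H$ is fitted to the same data. For unbounded $H$, Lemma~\ref{lem:distance} and a change of time convert it into a bound on the mean squared distance from the frailty model.
\end{remark}

\section{Discussion and limitations}\label{sec:discussion}

\paragraph{What a good fit means.} With two runs per task, a frailty model can fit exactly and hold for no task. With four, an exact fit of the joint law of the failure times implies that almost every task's hazard is a multiple of the fitted baseline. A rising or falling baseline is then a fact about individual tasks. Three runs are the boundary case: they suffice when the baseline is unbounded, but the evidence can lie in runs that survive unusually long.

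\paragraph{For evaluation designers.} The results favour at least four runs per task, with the time of the first error recorded. The plug-in estimate of \eqref{eq:square} is unbiased at each triple, and departures of opposite sign cannot cancel in its mean. An upper confidence bound for it is therefore positive evidence for the model, which a non-significant test of fit on pairs of runs is not.

\paragraph{Limitations.}
(i) Assumption~\ref{ass:ind} is maintained throughout.
(ii) Conclusions concern tasks as posed. Comparing different requested lengths, or reading Corollary~\ref{cor:passfail} as a within-task statement, still needs the prefix assumption, which \citet{zhao2026} finds can fail.
(iii) We have not found the exact exponent for three runs; Theorem~\ref{thm:cost} leaves a gap between $\frac14$ and $7$. Its constants are not optimised.
(iv) General baselines need continuous time. On a finite grid of steps, constant hazards are defined by the quadratic equations $P(j+1)=P(j)P(1)$, so four runs still certify them. A frailty model with irrational $H(2)/H(1)$ is not an algebraic set, and by Proposition~\ref{prop:algebraic} no finite number of runs certifies it on such a grid.

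\appendix
\section{Proofs of the stability results}\label{app:proofs}

An \emph{exponential sum} is a finite sum $f(x)=\sum_j\gamma_je^{-u_jx}$ on $x\ge0$, with distinct exponents $u_j\ge0$. Write $f^\sharp(x)=\sum_j|\gamma_j|e^{-u_jx}$ and $\|f\|=f^\sharp(0)$. The cut-off in the proof of Theorem~\ref{thm:three} uses very large exponents. The next lemma replaces it with one whose exponents are polynomial in the inverse accuracy.

\begin{lemma}[A pair of cut-offs]\label{lem:cutoff}
For every sufficiently small $\eta>0$ there are exponential sums $g$ and $h$, with exponents at most $17\eta^{-6}$ and norms at most $\exp(C\eta^{-6})$, such that for all $x\ge0$:
\begin{enumerate}
\item $|g(x)|\le2$ and $0\le h(x)\le1$;
\item $|g(x)-\one\{x\le1\}|+|h(x)-\one\{x>1\}|\le3\eta$ whenever $|x-1|\ge3\eta$;
\item $g^\sharp(x)\,h(x)^2\le\eta^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Construction of $g$.} Put $\tau=\eta^{-2}$ and $\lambda_j=\tau\sqrt j$. Let $m$ be the largest integer with $A:=\sum_{j\le m}2/\lambda_j\le1$. Then $A\ge1-2/\tau$. From $\sum_{j\le m}j^{-1/2}\ge2\sqrt m-2$ we get
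\begin{equation}\label{eq:m}
4\sqrt m/\tau\le1+4/\tau,\qquad m\le\tau^2,\qquad\lambda_m\le\tau^2 .
\end{equation}
Define
\[
B(s)=\prod_{j=1}^m\frac{\lambda_j+s}{\lambda_j-s},\qquad K(s)=\frac{1-e^{-\eta s}}{\eta s^2},\qquad
g(x)=\frac1{2\pi i}\int_{\operatorname{Re}s=1}B(s)K(s)e^{-sx}\,ds .
\]
For $x\ge0$ the integrand is $O(|s|^{-2})$ at infinity in the right half-plane. Closing the contour to the right gives $g(x)=\sum_{j\le m}\gamma_je^{-\lambda_jx}$, with real $\gamma_j=-\operatorname{Res}_{\lambda_j}(BK)$.

\emph{Values of $g$.} Replacing $B(s)$ by $e^{As}$ in the integral gives the ramp
\[
g_0(x)=\{(A-x)_+-(A-x-\eta)_+\}/\eta .
\]
It lies in $[0,1]$, equals $1$ for $x\le1-3\eta$, and equals $0$ for $x\ge1$. The function $\{B(s)-e^{As}\}K(s)$ is regular at $0$, so the integral for $g-g_0$ can be moved to the imaginary axis. There $B(iy)=\exp\{2i\sum_j\arctan(y/\lambda_j)\}$. Using $|u-\arctan u|\le|u|^3/3$ and $\sum_jj^{-3/2}<3$,
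\[
|B(iy)-e^{iAy}|\le2\min(1,|y/\tau|^3),\qquad |K(iy)|\le\frac2{\eta y^2}.
\]
Integration gives $|g-g_0|\le6/(\pi\eta\tau)\le2\eta$.

\emph{Coefficients of $g$.} Since $\lambda K(\lambda)\le1$ for $\lambda>0$,
\[
|\gamma_j|\le2\prod_{l\le m,\ l\ne j}\frac{\sqrt l+\sqrt j}{|\sqrt l-\sqrt j|}.
\]
The logarithm of the $l$th factor is non-negative, increasing in $l$ below $j$, and decreasing above $j$. So the sum of these logarithms is at most the integral over $0<l<m$. With $X=\sqrt{m/j}\ge1$, that integral is
\[
2j\int_0^Xy\log\Bigl|\frac{y+1}{y-1}\Bigr|\,dy=2j\bigl\{X+(X^2-1)\operatorname{artanh}(1/X)\bigr\}\le4jX=4\sqrt{jm}.
\]
Here we used $\operatorname{artanh}u\le u/(1-u^2)$, and the value at $X=1$ is read as a limit. By \eqref{eq:m}, $|\gamma_j|\le2\exp\{\lambda_j(1+4/\tau)\}$. For small $\eta$ it follows that $\|g\|\le\exp(3\eta^{-4})$ and
\begin{equation}\label{eq:majorant}
g^\sharp(x)\le2\eta^{-4}e^{4-1/\eta}\le\eta^2\qquad(x\ge1+\eta).
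\end{equation}

\emph{Construction of $h$.} Let $M=\lceil16\eta^{-6}\rceil$ and
\[
h(x)=\Pr\{\mathrm{Bin}(M,e^{-x})\le Me^{-1-2\eta}\}.
\]
This is a polynomial of degree at most $M$ in $e^{-x}$, with $\|h\|\le3^M$. For $x\notin(1+\eta,1+3\eta)$ we have $|e^{-x}-e^{-1-2\eta}|\ge\eta/4$. Hoeffding's inequality gives $h(x)\le\exp(-2\eta^{-4})$ for $x\le1+\eta$, and $1-h(x)\le\exp(-2\eta^{-4})$ for $x\ge1+3\eta$. This completes parts 1 and 2. Part 3 follows from \eqref{eq:majorant} when $x\ge1+\eta$, and from $g^\sharp h^2\le\|g\|h^2\le\exp(-\eta^{-4})$ otherwise.
\end{proof}

\paragraph{Proof of Proposition~\ref{prop:stable}.}
We may assume that $L$ is large. Define $\eta$ by $L=17\eta^{-7}$, and take $g,h$ from Lemma~\ref{lem:cutoff}. For $a\ge\eta$ put $g_a(x)=g(x/a)$ and $h_a(x)=h(x/a)$. For $0<a<\eta$ put $g_a=0$ and $h_a=1$. All exponents are then at most $L$.

For $f=\sum_j\gamma_je^{-u_jx}$ with $u_j\le L$, let $Jf=\sum_j\gamma_jP(u_j)$. Then $J1=1$, and $|Jf|\le Jf^\sharp$ because $P\ge0$. By hypothesis,
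\begin{equation}\label{eq:approx}
\bigl|\E(Jf_1\,Jf_2\,Jf_3)-\E\{f_1(Z)f_2(Z)f_3(Z)\}\bigr|\le e^{-L}\|f_1\|\|f_2\|\|f_3\|\le\eta^2
\end{equation}
whenever the three norms are at most $\exp(C\eta^{-6})$. By Fubini's theorem the same holds for averages of such sums, with $J$ applied inside the average. Taking $f_1=f_2=f$ and $f_3=1$ gives
\begin{equation}\label{eq:l2}
\|Jf\|_{L^2(\Pi)}\le\sup|f|+\eta .
\end{equation}

Let $\alpha$ be an auxiliary exponential variable with rate at most $2$. Then $\Pr(\alpha<\eta)\le2\eta$. Also $\Pr(|x/\alpha-1|<3\eta)\le C\eta$ for every $x$, since $\log\alpha$ has density at most $1$. By Lemma~\ref{lem:cutoff},
\begin{equation}\label{eq:average}
\sup_{x\ge0}\ \E_\alpha\bigl[\,|g_\alpha(x)-\one\{x\le\alpha\}|+|h_\alpha(x)-\one\{x>\alpha\}|\,\bigr]\le C\eta .
\end{equation}

Now let $\alpha,\beta$ be independent exponentials with rates $s,t$, so that $\alpha\wedge\beta$ has rate $s+t$. Since $\Pr(x\le\alpha)=e^{-sx}$, \eqref{eq:l2} and \eqref{eq:average} show that $\E_\alpha Jg_\alpha$ is within $C\eta$ of $P(s)$ in $L^2(\Pi)$. The same holds for $\beta$ and $P(t)$, and for $\alpha\wedge\beta$ and $P(s+t)$. Hence, up to an error of at most $C\eta$ in $L^1(\Pi)$, the difference $P(s+t)-P(s)P(t)$ equals
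\[
\E_{\alpha,\beta}\bigl[Jg_{\alpha\wedge\beta}\,(1-Jg_{\alpha\vee\beta})\bigr].
\]
We may replace $1-Jg_{\alpha\vee\beta}$ by $Jh_{\alpha\vee\beta}$ at a further cost of $C\eta$. Indeed, for fixed $\alpha$, the function $\E_\beta[\one\{\beta>\alpha\}(1-g_\beta-h_\beta)]$ is bounded by $C\eta$ by \eqref{eq:average}, so \eqref{eq:l2} and the Cauchy--Schwarz inequality apply. The case $\beta<\alpha$ is symmetric.

It remains to bound $\E|Jg_a\,Jh_b|$ for $\eta\le a\le b$; for $a<\eta$ it is zero. As $g^\sharp$ is decreasing, $g_a^\sharp\le g_b^\sharp$ pointwise. By \eqref{eq:approx} and part 3 of Lemma~\ref{lem:cutoff},
\[
\E\{|Jg_a|(Jh_b)^2\}\le\E\{Jg_a^\sharp\,(Jh_b)^2\}\le\sup g_b^\sharp h_b^2+\eta^2\le2\eta^2 .
\]
The Cauchy--Schwarz inequality and \eqref{eq:l2} give $\E|Jg_a\,Jh_b|\le(2\eta^2\,\E|Jg_a|)^{1/2}\le C\eta$. \qed

\paragraph{Proof of Lemma~\ref{lem:distance}.}
For any $Z$, the quantity $d(s,t):=|P(s+t)-P(s)P(t)|$ is at most the sum of $|P(u)-e^{-Zu}|$ over $u=s,\,t,\,s+t$. So $V\le9\rho$.

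For the other direction we adapt the doubling argument of \citet{hyers1941}. Put $f=-\log P$. Then
\begin{equation}\label{eq:cauchy}
|f(s+t)-f(s)-f(t)|\le2d(s,t)\qquad\text{whenever }P(s+t)\ge\tfrac34 .
\end{equation}
If $P\ge\frac34$ everywhere, set $Z=0$. Otherwise let $\tau\in2^{\mathbb Z}$ satisfy $P(2\tau)\ge\frac34>P(4\tau)$, and set $Z_0=f(\tau)/\tau$ and $Z=\max\{Z_0,1/(100\tau)\}$.

Fix $t>0$. For $j\in\mathbb Z$ let $t_j=2^jt$, and let $\tau_j\in2^{\mathbb Z}$ satisfy $\tau_j/2<t_j\le\tau_j$. These numbers are not random. So the variables
\[
e_j=d(t_j,t_j)+\frac1{\tau_j}\int_0^{\tau_j}\{d(t_j,u)+d(\tau_j,u)\}\,du
\]
have $L^2(\Pi)$ norm at most $3\sqrt V$. By Minkowski's inequality it suffices to show, for each task, that
\begin{equation}\label{eq:goal}
|P(t)-e^{-Zt}|\le C\sum_{j\in\mathbb Z}(7/8)^{|j|}e_j .
\end{equation}
We use two recursions, valid for every $z\ge0$:
\begin{align}
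|f(t_j)-zt_j|&\le e_j+\tfrac12|f(t_{j+1})-zt_{j+1}|\qquad\text{if }P(t_{j+1})\ge\tfrac34,\label{eq:down}\\
|P(t_{j+1})-e^{-zt_{j+1}}|&\le e_j+\{P(t_j)+e^{-zt_j}\}\,|P(t_j)-e^{-zt_j}|.\label{eq:up}
\end{align}
If $P\ge\frac34$ everywhere, $f$ is bounded, and iterating \eqref{eq:down} with $z=0$ proves \eqref{eq:goal}.

Otherwise let $k$ be the index with $\tau_k=\tau$. The identity
\[
\int_0^\tau\{f(t_k+u)-f(u)\}\,du=\int_0^{t_k}\{f(\tau+u)-f(u)\}\,du
\]
and \eqref{eq:cauchy} give $|f(t_k)-Z_0t_k|\le2e_k$. Put $\Sigma=e_k+e_{k+1}+e_{k+2}$. Three steps of \eqref{eq:up} give $|P(t_{k+3})-e^{-Z_0t_{k+3}}|\le20\Sigma$.

If $Z\ne Z_0$, then $e^{-Z_0t_{k+3}}\ge e^{-0.08}>\frac78$ while $P(t_{k+3})<\frac34$. So $\Sigma\ge\frac1{160}$, and $|Z-Z_0|t_k\le\frac1{100}\le2\Sigma$. In either case $|f(t_k)-Zt_k|\le4\Sigma$.

If $k\ge0$, iterate \eqref{eq:down} from $k$ down to $0$ to obtain \eqref{eq:goal}. If $k<0$, iterate \eqref{eq:up} from $k$ up to $0$. The factor in braces is always at most $2$, and for $j\ge k+10$ it is at most $\frac34+e^{-5}<\frac78$. This again gives \eqref{eq:goal}. \qed

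\end{document}
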